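# Task Recommendation in Crowdsourcing When the Worker Can Shirk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform can use gold tasks to estimate a worker's reliability and then pay him according to the estimate. Kang and Tay showed that the optimal regret over $n$ steps has order $\sqrt n$ if the worker always makes an effort. We ask what happens when effort is costly and the worker knows the platform's strategy. Let $c<1$ be the ratio of his cost of effort to his fair wage. If the wage is the empirical mean of his gold answers, the best schedule of independent random gold tasks has regret $n^{1/(2-c)+o(1)}$. A different estimator restores the order $\sqrt n$, and we determine the cost of doing so: in the local minimax sense, the optimal regret is multiplied by exactly $e^c$. The lower bound covers all adaptive strategies and wage rules, for a worker whose policy does not depend on his unknown parameters. The matching strategy also works when he knows them.

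## 1 Introduction

A crowdsourcing platform usually cannot tell whether an answer is correct, so it mixes in gold tasks, whose solutions it knows. Kang and Tay [1] model this as a bandit problem. The platform must find a worker's best task category and estimate his reliability there, since his pay depends on the estimate. Gold tasks earn nothing, and estimation error is penalized. They give three strategies with the optimal regret order $\sqrt n$. All three place gold tasks at fixed times, so a worker who knows the strategy can answer those carefully, neglect the rest, and keep his full pay.

Incentives for crowd workers have been studied in several static settings. Shah and Zhou [2] design payments based on gold answers, and de Alfaro *et al.* [3] study random and hierarchical supervision. Reference [4] trades estimation error against payments to strategic data sources. Liu *et al.* [5] show that, with $g$ monitored samples, linear contracts attain the optimal loss order $1/g$. These works do not ask when to test a worker who chooses his effort anew at every step.

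Dynamic incentives under unknown ability are the subject of the career concerns literature. Holmström [6] showed that a wage equal to estimated ability motivates less as evidence accumulates. Gibbons and Murphy [7] showed that explicit incentives should therefore be strongest near retirement. The closest work to ours is by Hörner and Lambert [8], whose effort-maximizing rating in a Gaussian model is a sum of two Markov processes. In these models, observations arrive at no cost.

In this paper, we optimize the gold schedule and the wage together. The same gold tasks must now measure the worker, which favors placing them early, and motivate him, which requires them until the end. We show that this conflict costs a factor $e^c$. Our wage has two components, as in [8]. It uses inverse-probability weighting [9], and spreads each reward over the remaining periods, as in dynamic executive compensation [10]. Our lower bound combines small deviations by the worker with the shift argument behind the van Trees inequality [11].

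Section 2 gives the model. Section 3 proves the lower bound, and Section 4 attains it. Section 5 evaluates the empirical mean, and Section 6 concludes.

*Notations:* We write $x^+=\max\{x,0\}$, and $f\asymp g$ if $f/g$ is bounded above and away from zero. A quantity is *negligible* if it is $O(n^{-z})$ for every $z$. We use two facts about martingale differences $\xi_i$. Freedman's inequality [12] states that if $|\xi_i|\le b$ and the conditional variances sum to at most $v$, then $\mathbb P(|\sum\xi_i|\ge z)\le2e^{-z^2/(2v+2bz)}$. Burkholder's inequality [13] states that $\mathbb E(\sum\xi_i)^4$ is at most an absolute constant times $\mathbb E(\sum\xi_i^2)^2$.

## 2 System Model

As in [1], there are $K$ categories, and the worker has reliability $p_k$ and preference $q_k$ in category $k$. The platform does not know $\theta=(p_k,q_k)_{k\le K}$. We add a known cost $\kappa_k>0$ of working on a task. Both parties know the horizon $n$, and the platform commits to a public, possibly randomized, strategy. Step $t$ proceeds as follows.

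1. The platform announces a category $k_t$ and secretly decides whether the task is gold ($G_t=1$). It fixes a wage $W_t\in[0,1]$, which may depend on the answer if the task is gold.
2. The worker privately decides to work ($D_t=1$) or shirk ($D_t=0$). Then $A_t\sim\mathrm{Bern}(q_{k_t})$ and $X_t\sim\mathrm{Bern}(p_{k_t})$ are drawn independently. He accepts the task if $A_t=1$, and answers correctly if $Y_t=A_tD_tX_t$ equals 1.
3. Both parties see $A_t$. If $A_t=1$, the worker receives $W_t$ and learns $G_t$. If the task was gold, both learn $Y_t$.

The worker's utility and the platform's regret are
$$U=\mathbb E\sum_{t=1}^nA_t(W_t-\kappa_{k_t}D_t),\tag{1}$$
$$R(n)=n\max_kq_kp_k-\mathbb E\sum_{t=1}^n(1-G_t)A_tD_t\big(p_{k_t}-\beta(W_t-p_{k_t})^2\big)^+,\tag{2}$$
where $\beta>0$ is fixed. The wage is the platform's estimate of the reliability. In [1], it is the mean of $g$ gold answers, and the penalty is $\beta$ times its variance $p_k(1-p_k)/g$. We use the squared error so that other estimators are allowed.

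Let $c_k=\kappa_k/p_k$. We assume that $\theta$ lies in a closed box $\mathcal B\subset(0,1)^{2K}$ with nonempty interior, on which every $c_k<1$. We also assume that, throughout $\mathcal B$, one category $*$ uniquely maximizes $q_kp_k$ and also maximizes the worker's surplus $v_k=q_k(p_k-\kappa_k)$. Without this agreement, he would gain by making another category look best. All asymptotic bounds in Sections 3 and 4 are uniform on $\mathcal B$.

We drop the subscript $*$ and put
$$\mu=qp,\qquad\sigma^2=p(1-p),\qquad C=2\sqrt{\beta\mu\sigma^2}.\tag{3}$$
Our benchmark is $C\sqrt n=\min_g(\mu g+\beta\sigma^2n/g)$. This is the leading-order cost of giving the best number $g$ of initial gold tasks to a worker who cannot shirk.

An *informed best response* is a worker policy that maximizes $U$ at the true $\theta$. A policy that does not depend on $\theta$ is *$\varepsilon$-optimal* if its average utility over $\mathcal B$ is within $\varepsilon$ of the best among such policies. For $\varepsilon=0$, we call it an *uninformed best response*.

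## 3 Optimal Regret Constant

In this section, we show that incentives cost at least a factor $e^c$, even if the worker ignores fairly large gains.

**Theorem 1.** *For each $n$, take any strategy and any $\varepsilon_n$-optimal worker policy, where $\varepsilon_n=o(n^{3/4})$. Then, with $c_0=\min_{\mathcal B}c$,*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal B}\frac{R(n)}{C\sqrt n}\ge e^{c_0}.$$

*Proof.* Suppose that $R(n)\le\Lambda C\sqrt n$ on $\mathcal B$ along a subsequence. We show that $\Lambda\ge e^{c_0}$.

*Step 1: The sensitivity of wages to answers.* Let $I_t$ indicate that $k_t=*$, $G_t=0$, $D_t=1$ and $\beta(W_t-p)^2\le p$. Put $Z_t=I_t(W_t-p)$ and $N=\sum_t(1-I_t)$. Given the choices at step $t$, its expected regret is $\beta qZ_t^2$ if $I_t=1$, and $\mu$ if $G_t=1$. It is bounded away from zero whenever $I_t=0$. Hence
$$R(n)\ge\mu\,\mathbb E\sum_tG_t+\beta q\,\mathbb E\sum_tZ_t^2,\qquad\mathbb EN=O(\sqrt n).\tag{4}$$
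In particular, $\|\sum_t|Z_t|\|_2=O(n^{3/4})$.

Let $\omega\to\infty$ so slowly that $\delta=\omega^{-3}n^{-1/4}$ satisfies $\varepsilon_n+n^{5/8}=o(\delta n)$. The variable $\Gamma=n^{-1/2}\sum_tA_tG_t$ has bounded mean. So $\int_\omega^{\omega^2}\bar{\mathbb P}(\Gamma\ge z)\,dz=O(1)$, where $\bar{\mathbb P}$ is the law averaged over $\mathcal B$. We can therefore choose $M\in[\omega,\omega^2]$ with
$$M\,\bar{\mathbb P}(\Gamma\ge M)=O(1/\ln\omega)=o(1).\tag{5}$$
Let $T_t$ indicate that $\sum_{s<t}A_sG_s<M\sqrt n$. The worker knows $T_t$ before step $t$. Define
$$\xi_t=T_tG_tA_tD_t\mathbf 1_{\{k_t=*\}}(X_t-p),\qquad w_{ts}=\mathbb E[Z_t\xi_s]/\sigma^2.$$
The $\xi_t$ are martingale differences, at most $M\sqrt n+1$ of them are nonzero, and $\mathbb E\xi_t^2\le q\sigma^2\mathbb EG_t$. Also, $w_{ts}=0$ for $s\ge t$.

For deterministic sequences $f_t,h_s$, let $\Sigma=\max_s\sum_{t>s}(f_t+h_s)^2$. The Cauchy–Schwarz inequality and the orthogonality of the $\xi_s$ give
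$$\Big|\sum_{s<t}(f_t+h_s)w_{ts}\Big|\le\frac1{\sigma^2}\Big(\mathbb E\sum_tZ_t^2\Big)^{1/2}\Big(q\sigma^2\Sigma\,\mathbb E\sum_sG_s\Big)^{1/2}\le\Lambda\sqrt{n\Sigma},\tag{6}$$
where the last inequality follows from (4) and the AM–GM inequality. In Steps 2–4, $f_t$ and $h_t\ge0$ are bounded uniformly in $t$ and $n$.

*Step 2: A change of measure.* Let $\mathbb Q^h$ be the law of the play when $X_t$ has mean $p(1-\delta h_tT_t)$ in category $*$. On the record of choices, acceptances, wages and gold answers, its density is $L_n$, where
$$L_t=\prod_{s\le t}\Big(1-\frac{\delta h_s\xi_s}{1-p}\Big).$$
Each nontrivial factor has conditional mean 1, and conditional second and fourth moments $1+O(\delta^2)$. Thus $\mathbb EL_n^4=O(1)$ and $\mathbb E(L_n-1)^2=O(\delta^2M\sqrt n)$. With $S=\sum_sh_s\xi_s$, we have
$$L_n-1+\frac{\delta S}{1-p}=-\frac\delta{1-p}\sum_s(L_{s-1}-1)h_s\xi_s.$$
By orthogonality and Doob's maximal inequality, the right side has $L^2$ norm $O(\delta^2M\sqrt n)=o(\delta n^{1/4})$. So every function $V$ of the record with $\|V\|_2=O(n^{3/4})$ satisfies
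$$\mathbb E_{\mathbb Q^h}V-\mathbb EV=-\frac\delta{1-p}\mathbb E[SV]+o(\delta n).\tag{7}$$
Since $N\le n$, Hölder's inequality also gives
$$\mathbb E_{\mathbb Q^h}N\le\|L_n\|_4\|N\|_{4/3}=O(n^{5/8}),\qquad\mathbb Q^h(\Gamma\ge M)=o(1).\tag{8}$$

*Step 3: Each answer must move later wages.* Consider the following deviation. Whenever the policy prescribes work in category $*$ and $T_t=1$, the worker shirks with probability $\delta h_t$, and then continues as if he had worked. This deviation does not depend on $\theta$. Its record, with prescribed efforts in place of actual ones, has law $\mathbb Q^h$.

Under either law, the expected pay is $n\mu+q\,\mathbb E\sum_tZ_t+O(\mathbb EN)$. By (4) and (8), the deviation saves $q\kappa\delta\sum_sh_s+o(\delta n)$ in effort. Since $q\kappa=c\mu$, (7) shows that its gain is
$$\delta\mu\Big(c\sum_sh_s-\sum_{s<t}h_sw_{ts}\Big)+o(\delta n).$$
The average gain is at most $\varepsilon_n$. Let $\bar w_{ts}$ be the average of $w_{ts}$ over $\mathcal B$ with density proportional to $\mu$. We obtain
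$$\sum_{s<t}h_s\bar w_{ts}\ge c_0\sum_sh_s-o(n).\tag{9}$$

*Step 4: Each wage must follow the reliability.* Take $h\equiv1$. Let $\theta'$ be $\theta$ with $p$ replaced by $p(1-\delta)$, and suppose that $\theta'\in\mathcal B$. Put $J(\theta)=\mathbb E_\theta\sum_tf_tT_tZ_t=O(n^{3/4})$.

The policy does not depend on $\theta$, so $\mathbb P_{\theta'}$ and $\mathbb Q^1$ agree as long as $T_t=1$. Hence $\sum_tf_tT_t(W_t-p)$ has the same mean under both. We evaluate the first mean by (4) at $\theta'$, and the second by (7) and (8):
$$J(\theta')-p\delta\sum_tf_t=J(\theta)-p\delta\sum_{s<t}f_tw_{ts}+\frac\delta{1-p}\mathbb E\Big[S\sum_tf_t(1-T_t)Z_t\Big]+o(\delta n).$$
Burkholder's inequality gives $\mathbb ES^4=O(M\sqrt n)\,\mathbb E\sum_s\xi_s^2=O(Mn)$. Since $T_t=0$ implies $\Gamma\ge M$, Hölder's inequality bounds the last expectation above by $O(n)(M\,\mathbb P(\Gamma\ge M))^{1/4}$. Its average over $\mathcal B$ is $o(n)$, by (5) and Jensen's inequality.

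Multiply the identity by $q/\delta$ and integrate over $\theta$. A change of variable in $p$ shows that $q(J(\theta')-J(\theta))$ has integral $O(\delta n^{3/4})$. The slab where $\theta'\notin\mathcal B$ has measure $O(\delta)$, and $\sum_{s<t}f_tw_{ts}=O(n)$ there by (6). Therefore
$$\sum_{s<t}f_t\bar w_{ts}=\sum_tf_t+o(n).\tag{10}$$

*Step 5: The choice of $f$ and $h$.* For $\alpha\in(0,1)$, the substitution
$$u=\frac{x^2}{\alpha^2}e^{2(\alpha-x)},\qquad du=\frac{2x(1-x)}{\alpha^2}e^{2(\alpha-x)}\,dx\tag{11}$$
maps $x\in[0,\alpha]$ increasingly onto $u\in[0,1]$. Here $u$ is the fraction of time remaining. Take $\alpha=c_0$, and define
$$y(u)=(1-x)^2e^{2x},\qquad\psi(u)=\alpha e^{2x-\alpha},\qquad F(u)=\sqrt{y(1)}-\int_u^1\frac{\psi(v)}v\,dv.$$
Then $y(0)=1$ and $y'=-\psi^2$. Put
$$f=F+\psi=(uF)',\qquad h=\sqrt{y/u}-F.$$
We have $h\ge0$, because $F\le\sqrt{y(1)}\le\sqrt{y/u}$. The mean of $f$ on $[0,u]$ is $F(u)$, and the derivative of $\int_0^uf^2-uF^2$ is $\psi^2$. It follows that
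$$\int_0^u\big(f(v)+h(u)\big)^2dv=\int_0^u\psi^2+u\big(F(u)+h(u)\big)^2=1.\tag{12}$$
Next, $\psi+\sqrt{y/u}=(\alpha/x)e^{2x-\alpha}$, which has integral $(2-\alpha)e^\alpha$ by (11). Hence
$$\int_0^1f=F(1)=(1-\alpha)e^\alpha,\qquad\int_0^1h=(2-\alpha)e^\alpha-\int_0^1f=e^\alpha.$$

To make the functions bounded, replace $f$ and $h$ on $[0,\tau]$ by the constants $F(\tau)$ and $h(\tau)$. The left side of (12) remains at most 1. For $u\ge\tau$, this follows from Jensen's inequality, and for $u<\tau$ the left side equals $uy(\tau)/\tau$.

With these truncated functions, take $f_t=f(1-t/n)$ and $h_t=h(1-t/n)$, so that $\Sigma\le n+o(n)$. Adding (9) and (10) and applying (6) gives $\Lambda\ge\int f+\alpha\int h$. Letting $\tau\to0$ gives $\Lambda\ge(1-\alpha)e^\alpha+\alpha e^\alpha=e^{c_0}$. ∎

## 4 An Asymptotically Optimal Strategy

We first construct a contract for a fixed number of accepted tasks in one category, and then build a recommendation strategy from it.

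### 4.1 Deferred-Payment Contract

The contract has a length $H$, a gold scale $g\ge1$ and an incentive rate $\alpha\in(0,1)$. In this subsection, $j=1,\dots,H$ counts accepted tasks and $p$ is the reliability in the chosen category. After a rejection, the same instruction is repeated with fresh randomness.

Let $x_j$ correspond to $u_j=1-j/H$ under (11), and let $m=\min\{H,\lceil e^{-\alpha}g\rceil\}$. Put $\rho_j=1$ for $j\le m$, and for $m<j<H$ put
$$\rho_j=\min\Big\{1,\ \frac gH\cdot\frac{\alpha^2e^{-\alpha}}{x_j(1-x_j)}\Big\},\qquad d_j=\frac\alpha{\rho_j(H-j)}.$$
Let $g_j=\sum_{i\le j}\rho_i$. The contract maintains a running estimate $a_j$ and a base wage $b_j$.

> **Algorithm 1: Contract$(H,g,\alpha)$**
>
> 1. Make the first $m$ tasks gold, and pay $Y_j$ for each. Let $a_{m+1}$ be the mean of these $Y_j$, and set $b_{m+1}=(1-\alpha)a_{m+1}$.
> 2. For $j=m+1,m+2,\dots$, while $H-j\ge H^{1/3}$ and $d_j\le b_j\le1-\alpha-d_j$:
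>    - Make the task gold with probability $\rho_j$, and pay $W_j=b_j+\alpha a_j$.
>    - With $\zeta_j=G_j(Y_j-a_j)$, set $a_{j+1}=a_j+\zeta_j/g_j$ and $b_{j+1}=b_j+d_j\zeta_j$.
> 3. Freeze the base wage at its current value $b$. Make all remaining tasks gold, and pay $b+\alpha Y_j$ for each.

**Lemma 1.** *(i) All wages lie in $[0,1]$. Under every worker policy, the expected total wage is $\sum_j\pi_j\mathbb EY_j$, for constants $\pi_j\ge\alpha$ with $\sum_j\pi_j=H$.*

*(ii) If the worker always works and $g=(1+o(1))\sqrt{\beta(1-p)H}$ as $H\to\infty$, then*
$$\mathbb E\sum_j\big[pG_j+\beta(1-G_j)(W_j-p)^2\big]\le(e^\alpha+o(1))\,2\sqrt{\beta p\sigma^2H},$$
*uniformly for $p$ and $\alpha$ in compact subsets of $(0,1)$.*

*Proof.* (i) The updates keep $a_j\in[0,1]$, and the test in line 2 keeps $b_j\in[0,1-\alpha]$. The increment $d_j\zeta_j$ is paid exactly $H-j$ times. So the total wage after task $m$ is
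$$(H-m)(1-\alpha)a_{m+1}+\alpha\sum_{\text{line 2}}\Big(a_j+\frac{\zeta_j}{\rho_j}\Big)+\alpha\sum_{\text{line 3}}Y_j.$$
Given the past, $G_j$ is independent of $Y_j$, so $a_j+\zeta_j/\rho_j$ has the same conditional mean as $Y_j$. The claim holds with $\pi_j=1+(1-\alpha)(H-m)/m$ for $j\le m$, and $\pi_j=\alpha$ otherwise.

(ii) We analyze the recursion in line 2 for $m<j\le H-H^{1/3}$, without the test on $b_j$. The contract follows this recursion until it enters line 3. Since $x_j\asymp\sqrt{u_j}$, we have $\rho_j\asymp d_j\asymp(H-j)^{-1/2}$ in this range. In particular, $\rho_j<1$ for large $H$.

Let $\Delta_j=a_j-p$. Put $\nu_j=Y_j-p$ for $j\le m$, and $\nu_j=\zeta_j+\rho_j\Delta_j$ for $j>m$. These are martingale differences bounded by 2. For $j>m$, the conditional variance is at most $\rho_j(\sigma^2+\Delta_j^2)\le\rho_j$. The update of $a_j$ reads $g_j\Delta_{j+1}=g_{j-1}\Delta_j+\nu_j$, so
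$$\Delta_j=\frac1{g_{j-1}}\sum_{i<j}\nu_i,\qquad\mathbb E\Delta_j^2\le\frac1m,\qquad\mathbb E\nu_j^2\le\rho_j\Big(\sigma^2+\frac1m\Big).\tag{13}$$

We first count gold tasks. We have
$$b_j=(1-\alpha)(p+\Delta_{m+1})+\sum_{m<i<j}d_i\nu_i-\alpha\sum_{m<i<j}\frac{\Delta_i}{H-i}.$$
Both $\max_id_i$ and $\sum_id_i^2\rho_i$ are $O(H^{-1/6})$. By Freedman's inequality, $|\Delta_j|\le H^{-1/5}$ and $|\sum_{m<i<j}d_i\nu_i|\le H^{-1/20}$ for all $j$, except with probability negligible in $H$. On this event, $b_j=(1-\alpha)p+o(1)$ throughout, so line 3 contains at most $H^{1/3}+1$ tasks.

Let $\gamma(u)=e^{\alpha-2x}$. By (11), $-\gamma'(u)=\alpha^2e^{-\alpha}/(x(1-x))$, and $\gamma(1)=e^{-\alpha}$. Hence $g_j=(\gamma(u_j)+o(1))g$ uniformly in $j$, and
$$\mathbb E\sum_jG_j=(e^\alpha+o(1))g.\tag{14}$$

We next bound the wage error. By induction,
$$W_j-p=\Delta_j+\sum_{m<i<j}\Big(d_i-\frac{1-\alpha}{g_i}\Big)\zeta_i.$$
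All terms are deterministic linear combinations of the $\nu_i$. Give these combinations the Euclidean norm $\|\sum_i\lambda_i\nu_i\|_\rho^2=\sum_i\rho_i\lambda_i^2$. By (13), $\mathbb EV^2\le(\sigma^2+1/m)\|V\|_\rho^2$ for each such $V$.

In the associated inner product, $\zeta_i=\nu_i-\rho_i\Delta_i$ is orthogonal to $\sum_{l<j}\nu_l$ for every $j>i$, because the product equals $\rho_i-\rho_i$. It is therefore orthogonal to $\Delta_j$ and to $\zeta_j$. Also, $\|\Delta_j\|_\rho^2=1/g_{j-1}$ and $\|\zeta_i\|_\rho^2\le\rho_i(1+1/m)$. Thus
$$\sum_j\mathbb E(W_j-p)^2\le(\sigma^2+o(1))\sum_j\Big[\frac1{g_{j-1}}+(H-j)\rho_j\Big(d_j-\frac{1-\alpha}{g_j}\Big)^2\Big].$$
At $u=u_j$, we have $(H-j)\rho_j=gx\gamma/(1-x)$ and $gd_j=\alpha(1-x)/(x\gamma)$. The last sum, multiplied by $g/H$, is asymptotically a Riemann sum with terms $O(u^{-1/2})$. By (11), it converges to
$$\int_0^1\Big[1+\frac{(\alpha-x)^2}{x(1-x)}\Big]\frac{du}\gamma=\frac{2e^\alpha}{\alpha^2}\int_0^\alpha\big[x(1-x)+(\alpha-x)^2\big]dx=e^\alpha.$$
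Together with (14), this bounds the cost by $(e^\alpha+o(1))(pg+\beta\sigma^2H/g)$. Substituting $g$ proves (ii). ∎

### 4.2 Deferred-Payment Recommendation Strategy

The platform does not know how many tasks will be accepted. Our deferred-payment recommendation strategy (DR) therefore runs one contract that covers almost all of them, followed by three short contracts.

> **Algorithm 2: DR**, with parameter $\epsilon>0$
>
> 1. Recommend $\ell=\lceil n^{2/5}\rceil$ gold tasks from each category, paying $Y_t$ for each.
> 2. Choose a category $k$ with the most correct answers. In it, let $\hat q$ be the fraction of tasks accepted, and $\hat p$ the fraction of accepted tasks answered correctly (zero if there are none). Set $\alpha=\min\{\kappa_k/\hat p+\epsilon,\ 1-\epsilon\}$.
> 3. Repeat four times: with $n'$ steps left, set $H=\lfloor(\hat q-n^{-1/6})n'\rfloor$. If $H\ge1$, run Contract$\big(H,\ 1+\sqrt{\beta(1-\hat p)H},\ \alpha\big)$ in category $k$.
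> 4. Fill the remaining steps with gold tasks from category $k$, paying $Y_t$ for each.

**Theorem 2.** *Suppose that $c_k\le1-2\epsilon$ on $\mathcal B$ for all $k$. Under DR, always working is optimal at every $\theta\in\mathcal B$ up to a negligible amount. Against this policy, and against every informed or uninformed best response,*
$$R(n)\le(e^{c+\epsilon}+o(1))\,C\sqrt n.$$

*Proof.* By Hoeffding's inequality, the following hold under every policy, except with negligible probability.

- In line 1, each category's acceptance frequency is within $n^{-1/6}/2$ of its preference. The mean of $X_t$ over its accepted tasks is within $n^{-1/6}$ of its reliability.
- If a contract starts with $n'=\Omega(\sqrt n)$ steps left, the running count of acceptances over those steps stays within $n^{-1/6}n'/4$ of its mean. The contract then ends with $\asymp n^{-1/6}n'$ steps left.

So all four contracts finish. The first has $H=(q_k+o(1))n$, the others have $H=O(n^{5/6})$, and line 4 takes $O(n^{1/3})$ steps. We may imagine an unfinished contract to continue beyond time $n$, since this changes expectations negligibly.

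Suppose that the worker always works. Then $k=*$ and $\alpha=c+\epsilon+o(1)$, except with negligible probability. In category $*$, the expected regret of step $t$ is at most $\mathbb E\,A_t[pG_t+\beta(1-G_t)(W_t-p)^2]$. By Lemma 1(ii), the first contract costs at most $(e^{c+\epsilon}+o(1))C\sqrt n$. Everything else costs $O(n^{5/12})$.

Now consider any policy. Shirking can only lower $\hat p$ in a given category, so $\alpha\ge c_k+\epsilon/2$ on the event above. By Lemma 1(i), the expected utility from a contract, given the history at its start, is
$$\sum_j(\pi_jp_k-\kappa_k)\mathbb P(D_j=1)\le H(p_k-\kappa_k)-\frac{\epsilon p_k}2\sum_j\mathbb P(D_j=0),$$
with equality if he always works. The same holds for tasks outside contracts, where $\pi_j=1$. Let $N_{\mathrm s}$ be the number of accepted tasks on which he shirks, and let $\bar U=\ell\sum_kv_k+(n-K\ell)v_*$. Since $v_k\le v_*$, we obtain
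$$U\le\bar U-\frac\epsilon2\Big(\min_kp_k\Big)\mathbb EN_{\mathrm s}+\text{negligible}.\tag{15}$$
Always working attains $\bar U$ up to a negligible amount, which proves the first claim.

For an informed best response, (15) makes $\mathbb P_\theta(N_{\mathrm s}>0)$ negligible. For an uninformed one, it makes the average of this probability over $\mathcal B$ negligible. Changing each coordinate of $\theta$ by at most $1/n$ changes the likelihood of any play by a bounded factor, and such neighbors fill a fraction $\Omega(n^{-2K})$ of $\mathcal B$. So the probability is again negligible, uniformly in $\theta$.

When $N_{\mathrm s}=0$, the play coincides with that of a worker who always works. The two regrets therefore differ by at most $n\,\mathbb P_\theta(N_{\mathrm s}>0)$, which is negligible. ∎

### 4.3 Discussions

Let $P_n$ be the infimum of $\sup_{\mathcal B}R(n)/(C\sqrt n)$ over all strategies and uninformed best responses. Theorems 1 and 2 give
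$$e^{\min_{\mathcal B}c}\le\liminf_nP_n\le\limsup_nP_n\le e^{\max_{\mathcal B}c}.$$
As $\mathcal B$ shrinks to a point, both bounds tend to $e^c$. The same factor is optimal among strategies under which always working is within $o(n^{3/4})$ of optimal at every $\theta$, since Theorem 1 then applies to every sub-box. Theorem 1 does not cover a worker who knows $\theta$ and is induced to signal it through his actions.

A worker who cannot shirk would complete about $g$ gold tasks, all at the start. For small $\epsilon$, DR uses only about $e^{-c}g$ at the start, but about $e^cg$ in total. Since $\sum_j\pi_j=H$, a diligent worker is still paid his reliability on average, so the incentives require no extra wages.

## 5 Performance of the Empirical Mean

A simpler response to shirking is to keep the estimator of [1] and randomize the gold times. We now show that this loses a power of $n$.

Fix $\theta$, with $K=1$. Task $t$ is gold with probability $\rho_t$, independently of the past. The wage is the mean of all earlier gold answers, including one diligent calibration answer given before the start, as in [1]. The worker plays the informed best response that works when indifferent.

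**Theorem 3.** *The infimum of $R(n)$ over all $\rho_1,\dots,\rho_n$ is $n^{1/(2-c)+o(1)}$.*

*Proof.* Let $N_t=1+\sum_{s\le t}A_sG_s$ and $g_t=\mathbb EN_t$. Pay is linear in the answers, and efforts do not affect $N_t$. So the worker works at step $s$ exactly when
$$\Pi_s=q\rho_s\sum_{t=s}^{n-1}\mathbb E[1/N_t\mid N_{s-1},A_sG_s=1]\ge c.$$
Put $F_s=\sum_{t=s}^{n-1}1/g_t$ and $\pi_s=(g_s-g_{s-1})F_s$. If $g_{s-1}$ is at least a fixed positive power of $n$, Freedman's inequality gives $N_t=g_t+O(g_t^{2/3})$ for all $t\ge s-1$, except with negligible probability. Hence $\Pi_s=(1+o(1))\pi_s$, with the same exception. Moreover, $g_{s-1}F_{s-1}-g_sF_s=1-\pi_s$ and $F_n=0$, so for $s<n$,
$$\frac{g_s-g_{s-1}}{g_s}=\frac{\pi_s}{\sum_{t>s}(1-\pi_t)}.\tag{16}$$

For the lower bound, suppose that $R(n)\le r=n^z$ for infinitely many $n$, where $0<z<1$. Fix $\alpha\in(0,c)$ and let $n_0=\lfloor n/2\rfloor$. Gold tasks earn nothing, so $g_n=O(r)$.

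The positions of the completed gold tasks determine the efforts. If $i$ of $N$ such tasks were shirked, the conditional mean squared error of the wage is
$$\frac{\sigma^2(N-i)+p^2i^2}{N^2}=\Omega(1/N).$$
Each step has regret at least $q\min\{p,\beta\}\mathbb E(W_t-p)^2$, so Jensen's inequality gives $g_{n_0}=\Omega(n/r)$.

Each step $s>n_0$ with $\pi_s<\alpha$ is therefore shirked with probability $1-o(1)$, and there are $O(r)$ such steps. For $s>n_0$, the denominator on the right of (16) is then at most $(1-\alpha)(n-s)+O(r)$. Summing (16) over the other steps gives
$$\ln\frac{g_n}{g_{n_0}}\ge\frac\alpha{1-\alpha}\ln\frac nr-O(1).$$
Thus $r=\Omega((n/r)^{1/(1-\alpha)})$, which means $z\ge1/(2-\alpha)$. Let $\alpha\uparrow c$.

For the upper bound, fix $\alpha\in(c,1)$, and put $r=n^{1/(2-\alpha)}$ and $\lambda=\alpha/(1-\alpha)$. Make the first $m=\lceil n/r\rceil$ tasks gold. For $m<t\le n_1=n-\lceil Br\rceil$, choose $\rho_t$ so that
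$$g_t=g_m\Big(\frac{n-m}{n-t}\Big)^\lambda,$$
and use no gold tasks afterwards. Then $g_n=O(r)$. For $m<t\le n_1$, we have $q\rho_t=(1+o(1))\lambda g_t/(n-t)$, so $\rho_t\le1$ if the constant $B$ is large.

For $m<s\le n_1$, comparison with an integral gives $F_s\ge(n-s)/((1+\lambda)g_s)$, so $\pi_s\ge\alpha-o(1)$. For $s\le m$, Jensen's inequality gives $\Pi_s=\Omega(n/m)$. The worker therefore works until $n_1$, except with negligible probability. Hence $R(n)=O(g_n+r+n/m)=O(r)$. Let $\alpha\downarrow c$. ∎

Table 1 evaluates the formulas for three costs of effort.

**Table 1.** Comparison of the empirical mean with DR, as $\epsilon\to0$.

| $c$ | Regret, empirical mean | Regret, DR | Share of DR's gold tasks at the start |
|---|---|---|---|
| $1/4$ | $n^{4/7+o(1)}$ | $1.28\,C\sqrt n$ | 61% |
| $1/2$ | $n^{2/3+o(1)}$ | $1.65\,C\sqrt n$ | 37% |
| $3/4$ | $n^{4/5+o(1)}$ | $2.12\,C\sqrt n$ | 22% |

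## 6 Conclusion

We have studied task recommendation when gold tasks must both measure and motivate the worker. Paying the empirical mean under a nonadaptive random schedule raises the regret exponent from $1/2$ to $1/(2-c)$. Deferred payments restore the exponent $1/2$ at the cost of a factor $e^c$, and no strategy does better against a worker who shares the platform's uncertainty.

We have assumed that the horizon and the cost of effort are known. It remains to determine the optimal regret when the worker privately knows one of these, or knows his reliability and can report it.

## References

[1] Q. Kang and W. P. Tay, "Task recommendation in crowdsourcing based on learning preferences and reliabilities," arXiv:1807.10444, 2018.

[2] N. B. Shah and D. Zhou, "Double or nothing: Multiplicative incentive mechanisms for crowdsourcing," arXiv:1408.1387, 2014.

[3] L. de Alfaro, M. Faella, V. Polychronopoulos, and M. Shavlovsky, "Incentives for truthful evaluations," arXiv:1608.07886, 2016.

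[4] Y. Cai, C. Daskalakis, and C. H. Papadimitriou, "Optimum statistical estimation with strategic data sources," arXiv:1408.2539, 2014.

[5] S. Liu, H. Wang, Z. Ma, and X. Li, "How humans help LLMs: Assessing and incentivizing human preference annotators," arXiv:2502.06387, 2025.

[6] B. Holmström, "Managerial incentive problems: A dynamic perspective," *Rev. Econ. Stud.*, vol. 66, 1999.

[7] R. Gibbons and K. J. Murphy, "Optimal incentive contracts in the presence of career concerns: Theory and evidence," *J. Polit. Econ.*, vol. 100, 1992.

[8] J. Hörner and N. S. Lambert, "Motivational ratings," *Rev. Econ. Stud.*, vol. 88, 2021.

[9] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, 1952.

[10] A. Edmans, X. Gabaix, T. Sadzik, and Y. Sannikov, "Dynamic CEO compensation," *J. Finance*, vol. 67, 2012.

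[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[12] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[13] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.
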